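# Cross-Validation Against Arbitrary Competing Linear Models: A Sharp Splitting Rule Under Normal Errors

Claude

*Autonomous unpublished manuscript*

Leave-$n_v$-out cross-validation is usually analyzed by approximating it with an information criterion, which requires every candidate model to have a regular design. We remove this requirement from all candidates but one. Let $n_c=n-n_v\to\infty$ and $\lambda=n/n_c\to\infty$. Assume that the errors are iid normal, that the number of random splits is of larger order than $\lambda\log n$, and that one reference model has small leverages and is well represented in the construction sets. The competitors may be exponentially many arbitrary linear subspaces. We show that the penalty that cross-validation charges a competitor, relative to the reference model, falls short of $\lambda\sigma^2$ per parameter by at most a variable with an exponential tail, apart from terms of smaller order. The shortfall cannot be omitted, but it does not move the worst-case threshold for overfitting. For a search over all subsets of $p$ predictors, the rule $n_c\le n/\{(2+\delta)\log p\}$ gives an oracle inequality, whatever the predictors outside the reference model are. If the reference model is true, the rule excludes all of its strict supersets, and it gives consistent selection under a separation condition. The constant 2 cannot be lowered.

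KEY WORDS: Consistency; Data splitting; High dimension; Leverage; Oracle inequality; Subset selection.

## 1. INTRODUCTION

In cross-validation, each model is fitted to $n_c$ observations and judged by its predictions of the other $n_v=n-n_c$. Shao (1993) discovered that, for a fixed number of predictors, the method identifies the smallest correct linear model when $n_c\to\infty$ and $n_c/n\to0$. Zhang (1993) and Shao (1997) explained this by an approximation: for regular designs, cross-validation behaves like an information criterion with a penalty of about $(n/n_c)\sigma^2$ per parameter.

Information criteria have since acquired a much more general theory. Under normal errors, a penalty slightly above $2\sigma^2\log p$ per parameter controls a search over all subsets of $p$ predictors, for every design, and a smaller penalty can fail (Foster and George 1994; Birgé and Massart 2007). Baraud, Giraud, and Huet (2009) treated unknown $\sigma^2$. This generality matters because large collections of predictors, such as interactions, skewed measurements, or localized basis functions, tend to contain columns dominated by a few observations.

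For cross-validation, such columns are the difficulty. A small construction set may miss their influential observations. The effective penalty is then random, and a large search will find the models for which it happens to be small. It is therefore not clear that any design-free splitting rule exists, still less that its constant should be the one for information criteria.

This article proves both statements for Shao's Monte Carlo procedure under normal errors. The number of splits must be of larger order than $(n/n_c)\log n$, and regularity is required of one reference model only. Theorem 1 compares cross-validation with an information criterion over an arbitrary family of subspaces whose size obeys an exponential bound. Theorem 2 deduces selection and prediction guarantees, and Theorem 3 shows that the constant is sharp. The main tool is a log-determinant inequality, which says that uneven leverage raises the average penalty by enough to pay for the variability that it adds.

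The closest earlier result is that of Feng and Yu (2019), who studied leave-$n_v$-out cross-validation along a solution path in high-dimensional generalized linear models. They allow $o(\exp\{n/(n_cd^*)\})$ candidates, where $d^*$ bounds both the size of the optimal model and the excess size of the other correct models. They also impose design conditions uniformly over all subsets of a size of order $(n/\log p)^{1/2}$. Yang (2007) compared two procedures, and Lei (2020) obtained consistency by changing the selection rule. General oracle inequalities (van der Vaart, Dudoit, and van der Laan 2006) have a remainder proportional to the logarithm of the number of candidates, which is too large for the searches considered here. Arlot (2009) studied resampling penalties for histogram models, and Chatterjee and Jafarov (2015) gave a design-free prediction bound for a cross-validated Lasso. See Arlot and Celisse (2010) for a survey.

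Section 2 gives the framework, Section 3 the results, and Section 4 examples and limitations. The theorems are proved in the Appendix.

## 2. THE MODELS AND THE SELECTION CRITERION

Let
$$y=\mu+e,\qquad e\sim N(0,\sigma^2I_n),\tag{2.1}$$
where $\mu\in\mathbb R^n$ and $\sigma>0$ are unknown. The candidates form a finite, nonrandom family of linear subspaces $\mathcal M_\alpha\subset\mathbb R^n$. Write $d_\alpha$ for the dimension of $\mathcal M_\alpha$, $P_\alpha$ for the orthogonal projection onto it, and
$$\mathrm{RSS}_\alpha=\|(I-P_\alpha)y\|^2,\qquad \mu_\alpha=(I-P_\alpha)\mu,\qquad \Delta_\alpha=\|\mu_\alpha\|^2 .$$
All of these objects may depend on $n$.

Draw construction sets $T_1,\dots,T_b$ independently and uniformly from the subsets of $\{1,\dots,n\}$ of size $n_c$, independently of $y$. Let $D_T$ be the diagonal matrix indicating $T$, and put $D_t=D_{T_t}$. Let $F_{\alpha,t}y\in\mathcal M_\alpha$ be the least squares fit computed from the observations in $T_t$. With "Ave" denoting the average over $t$, the criterion is
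$$\mathrm{CV}_\alpha=\operatorname{Ave}\|(I-D_t)(y-F_{\alpha,t}y)\|^2.\tag{2.2}$$
This is $n_v$ times the MCCV($n_v$) criterion of Shao (1993). If any of the $b$ fits is not unique, set $\mathrm{CV}_\alpha=\infty$. The selected model $\hat\alpha$ is any minimizer of (2.2), and the final estimator of $\mu$ is $P_{\hat\alpha}y$.

One candidate, $\mathcal M_0$, serves as a reference in the analysis; the procedure does not know which one it is. For each $\alpha\ne0$, fix a subspace $\mathcal G_\alpha\subset\mathcal M_\alpha\cap\mathcal M_0$ and define
$$r_\alpha=d_\alpha-\dim\mathcal G_\alpha,\qquad k_\alpha=d_0-\dim\mathcal G_\alpha,\qquad j_\alpha=r_\alpha+k_\alpha .$$
We require $j_\alpha\ge1$. Thus $\mathcal M_\alpha$ is obtained from $\mathcal M_0$ by dropping $k_\alpha$ directions and adding $r_\alpha$.

In subset selection, $\mathcal M_\alpha$ is spanned by the columns indexed by $\alpha$ of an $n\times p$ matrix $X$. The empty subset is allowed, and linearly dependent subsets are discarded. If the reference subset is $\alpha_0$, we take $\mathcal G_\alpha=\mathcal M_{\alpha\cap\alpha_0}$. Then $r_\alpha=|\alpha\setminus\alpha_0|$ and $k_\alpha=|\alpha_0\setminus\alpha|$.

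## 3. THE CROSS-VALIDATION PENALTY: MOTIVATION AND THEORY

Put $\lambda=n/n_c$ and $\kappa=1/\lambda$. Let $R_{\alpha,t}=D_t(I-F_{\alpha,t})$, the orthogonal projection that produces the residuals on $T_t$. The validation error is the error on all observations minus the error on $T_t$. Hence
$$\mathrm{CV}_\alpha=\mathrm{RSS}_\alpha+y'K_\alpha y,\tag{3.1}$$
where
$$K_\alpha=J_\alpha-\operatorname{Ave}R_{\alpha,t},\qquad J_\alpha=\operatorname{Ave}(F_{\alpha,t}-P_\alpha)'(F_{\alpha,t}-P_\alpha).$$
So cross-validation is penalized least squares with a random penalty. We need a bound on the lower tail of this penalty that holds for every subspace.

### 3.1 Comparison With an Information Criterion

There are three conditions. The first concerns the splits:
$$n_c\to\infty,\qquad\lambda\to\infty,\qquad b/(\lambda\log n)\to\infty.\tag{3.2}$$
The second concerns the reference model alone. Let the columns of $U_0$ be an orthonormal basis of $\mathcal M_0$, and let $w_0$ be the largest diagonal element of $P_0$. Assume that
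$$\lambda w_0\to0,\qquad \max_{t\le b}\|\lambda U_0'D_tU_0-I\|=o_p(1).\tag{3.3}$$
This is vacuous if $d_0=0$. The third condition only counts the candidates: for some fixed $\theta_0\in(0,\infty)$,
$$\sum_{\alpha\ne0}\exp(-\theta_0\lambda j_\alpha/2)\to0.\tag{3.4}$$
Probabilities refer jointly to $e$ and the splits.

**Theorem 1.** Assume (2.1) and (3.2)–(3.4), and fix $\varepsilon>0$. There are nonnegative random variables $\xi_\alpha$ with the following properties.

(a) Conditionally on the splits and on the projection of $y$ onto $\mathcal M_\alpha+\mathcal M_0+\operatorname{span}(\mu)$, the probability that $\xi_\alpha>x$ is at most $e^{-x/2}$, for every $x\ge0$.

(b) With probability tending to 1, simultaneously for all $\alpha\neq0$,
$$\begin{aligned}\mathrm{CV}_\alpha-\mathrm{CV}_0\ \ge\ &\mathrm{RSS}_\alpha-\mathrm{RSS}_0+\sigma^2\lambda(d_\alpha-d_0)\\&-\sigma^2\xi_\alpha-\varepsilon(\Delta_\alpha+\Delta_0+\sigma^2\lambda j_\alpha).\end{aligned}\tag{3.5}$$

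The first line on the right of (3.5) is the difference of two information criteria. By part (a), the shortfall $\xi_\alpha$ is no worse than an independent $\chi^2(2)$ variable. Adding $r$ irrelevant directions already lowers $\mathrm{RSS}/\sigma^2$ by a $\chi^2(r)$ variable. An irregular design can thus, in effect, change $\chi^2(r)$ into $\chi^2(r+2)$, and this leaves the exponential rate of the tail unchanged.

Here is the heuristic reason for (a). The penalty for $r$ directions is roughly $\sum_i\psi_ie_i^2$, with weights determined by the design. For $\sigma=1$,
$$E\exp\Big(-\tfrac12\sum_i\psi_ie_i^2\Big)=\prod_i(1+\psi_i)^{-1/2}.$$
What is needed is therefore
$$\sum_i\log(1+\psi_i)\ge\{1-o(1)\}\lambda r.\tag{3.6}$$
Jensen's inequality suggests only that $\sum_i\psi_i$ is at least about $\lambda r$. This suffices when all the $\psi_i$ are small, which is the regular case.

For the general case, imagine that the errors have the reduced variances $1/(1+\psi_i)$, which is the cheapest way to make the penalty small. Weighted least squares is then the best unbiased fit. Its leverages on any $n_c+1$ observations still sum to $r$, so an omitted observation has average leverage $r/(n_c+1)$ when it is put back. Summing over the $n_v$ omitted observations gives the right side of (3.6), whatever the design. Lemma A.2 is the rigorous form of this step. Mourtada (2022) used the same exchangeability of leverages to bound the mean risk of least squares from below; here it is combined with the change of variances to bound a tail.

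### 3.2 Selection and Prediction

**Theorem 2.** Assume (2.1) and (3.2)–(3.4) with $\theta_0<1$, and fix $\theta\in(\theta_0,1)$. There are constants $c,C>0$, depending only on $\theta_0$ and $\theta$, for which the following hold.

(a) If $\mu\in\mathcal M_0$, then with probability tending to 1, for all $\alpha\ne0$,
$$\mathrm{CV}_\alpha-\mathrm{CV}_0\ge(1-\theta)\Delta_\alpha+\sigma^2\lambda(cj_\alpha-2k_\alpha).\tag{3.7}$$

(b) If $\mu\in\mathcal M_0$ and $(1-\theta)\Delta_\alpha\ge2\sigma^2\lambda k_\alpha$ for all $\alpha\neq0$ with $d_\alpha\le n_c$, then $P(\hat\alpha=0)\to1$.

(c) For arbitrary $\mu$, with probability tending to 1,
$$\|P_{\hat\alpha}y-\mu\|^2\le C\{\Delta_0+\sigma^2\lambda(d_0+1)\}.\tag{3.8}$$

In subset selection at most $p^j$ candidates have $j_\alpha=j$. If $\lambda\to\infty$ and $\lambda\ge(2+\delta)\log p$, then (3.4) holds for every $\theta_0>2/(2+\delta)$. This gives the following result.

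**Corollary.** Let $X$ be any nonrandom $n\times p$ matrix, and minimize (2.2) over all subsets of its columns. Assume (2.1) and (3.2), and assume (3.3) for one subset $\alpha_0$. Suppose that, for a fixed $\delta>0$,
$$n_c\le\frac{n}{(2+\delta)\log p}.\tag{3.9}$$
Then (3.8) holds with probability tending to 1, with $C$ depending only on $\delta$. If $\mu\in\mathcal M_{\alpha_0}$, then with probability tending to 1 every strict superset of $\alpha_0$ has a larger criterion than $\alpha_0$. If in addition, for a fixed $C_1>2+4/\delta$,
$$\Delta_\alpha\ge C_1\sigma^2\lambda\,|\alpha_0\setminus\alpha|\quad\text{whenever }|\alpha|\le n_c,\tag{3.10}$$
then $P(\hat\alpha=\alpha_0)\to1$.

The columns outside $\alpha_0$ enter only through their number and, for the last assertion, through (3.10). The procedure needs neither an estimate of $\sigma$ nor a bound on the model size beyond the automatic bound $n_c$.

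When $\lambda$ is of order $\log p$, (3.8) has the logarithmic inflation that Foster and George (1994) showed to be unavoidable in general. Condition (3.10) then has the order of the separation conditions used for penalized subset selection (Shen, Pan, Zhu, and Zhou 2013).

The models need not be subsets. Taking $\mathcal G_\alpha=\{0\}$ shows that, under (2.1), (3.2), and (3.3), inequality (3.8) holds for any family with at most $p^d$ subspaces of each dimension $d$, provided that (3.9) holds.

### 3.3 The Constant Cannot Be Lowered

The converse already holds for a very regular design, and no choice of the number of splits avoids it.

**Theorem 3.** Let $\mu=0$ in (2.1), and let $X$ have iid $N(0,1)$ entries independent of $e$. Minimize (2.2) over all subsets, using any collection of construction sets of size $n_c$ chosen independently of $(X,e)$. Suppose that $2\le\lambda\le(2-\delta)\log p$ for a fixed $\delta\in(0,2)$. Let $q\to\infty$ be integers with $q\le p^{\delta/4}$ and $q\log p=o(n)$. Then
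$$P\big\{\|P_{\hat\alpha}y-\mu\|^2\ge(\delta/5)\,\sigma^2q\log p\big\}\to1.$$

Suppose that $p$ is a power of $n$ in this example, and that (3.2) holds. Under (3.9) the empty model is selected and the loss is 0, with probability tending to 1. If $2+\delta$ is replaced by $2-\delta$ in the choice of $n_c$, the loss is at least a positive power of $n$ times $\sigma^2$.

## 4. FURTHER DISCUSSIONS

### 4.1 Condition (3.3)

The second part of (3.3) is the analog, for a single model, of condition (3.21) of Shao (1993). The matrix Chernoff bound for sampling without replacement (Tropp 2011) gives, for $0<x<1$,
$$P(\|\lambda U_0'D_tU_0-I\|>x)\le2d_0\exp\{-x^2/(3\lambda w_0)\}.$$
Thus (3.3) holds if $\lambda w_0\log(2d_0b)\to0$. For example, if $w_0=O(d_0/n)$, $\lambda$ is of order $\log p$, and $b$ is at most a power of $n$, then $d_0\log p\,\log n=o(n)$ is enough.

### 4.2 The Shortfall Cannot Be Omitted

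Theorem 1 is false with $\xi_\alpha\equiv0$, even under (3.9). Take $\mu=0$, $\sigma=1$, $\mathcal M_0=\{0\}$, $p=\lfloor n^{1/2}\rfloor$, and $\lambda/\log p\to3$. Fix a large $h$, and choose $p$ disjoint blocks of $L=\lfloor h\lambda\rfloor$ observations. Associate with each block the unit column equal to $(2L)^{-1/2}$ on the block and $\{2(n-L)\}^{-1/2}$ elsewhere.

Let $x$ be the column whose block has the smallest mean of the $e_i^2$. By Cramér's theorem, this mean converges in probability to the root $a<1$ of $a-1-\log a=2/(3h)$. Thus $1-a$ is of order $h^{-1/2}$. The choice of $x$ ignores the signs of the errors, so the sums of $x_ie_i$ on and off the block are $O_p(1)$.

The number $m$ of points of $T_t$ in the block converges, with all its moments, to a Poisson variable with mean $h$. Also $\lambda x'D_tx=\{1+o(1)\}(1+m/h)/2$. Let $g_t=x'D_te/x'D_tx$. Conditioning on $m$ and using the variance formula for simple random sampling gives
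$$\lambda^{-1}E(g_t^2\mid e)\le E\,\frac{2(1+am/h)}{(1+m/h)^2}+o_p(1)=\frac{1+a}2+O(h^{-1})+o_p(1).$$
For large $h$ this is below $1-c+o_p(1)$, with $c>0$.

The penalty for $x$ relative to the empty model is $\operatorname{Ave}\{(g_t-x'e)^2+g_t^2x'D_tx\}$. It is nonnegative, and its conditional mean is $E(g_t^2\mid e)+o_p(\lambda)$. By Markov's inequality it is below $(1-c/2)\lambda$ with probability bounded away from 0. Hence the Corollary covers designs on which the classical approximation of the penalty fails.

### 4.3 The Analytic Approximation

Shao's APCV($n_v$) replaces the penalty by a multiple of the sum of squared residuals weighted by the leverages. The Corollary does not extend to it. Let $\mu=0$, and take the column $(1,0,\dots,0)'$. Its APCV penalty is 0 and it lowers RSS by $e_1^2$, so it beats the empty model for every $n_c$. After a sufficiently small perturbation that makes all its entries nonzero, this still happens with probability tending to 1. Under (3.2), the Monte Carlo criterion of the perturbed column is finite, and by Theorem 2 the column is rejected with probability tending to 1.

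### 4.4 Signal Strength

Theorem 1 also yields sharp signal constants. In the setting of the Corollary, let $\sigma=1$, $\mu\in\mathcal M_{\alpha_0}$, and $\log d_0=o(\lambda)$. Suppose that the columns outside $\alpha_0$ are orthogonal to $\mathcal M_{\alpha_0}$, but otherwise arbitrary. Then any fixed $C_1>1$ suffices in (3.10).

To see this, note that $\mu_\alpha$ now depends only on $\alpha\cap\alpha_0$, for which there are at most $d_0^{k}$ choices with $k_\alpha=k$. Fix a small $\varepsilon>0$. Apply union bounds to the normal tail and to (A.10), the latter without its linear term. There is a fixed $\phi<1$ such that, with probability tending to 1, for all $\alpha\neq\alpha_0$,
$$2|\mu_\alpha'e|\le\varepsilon(\Delta_\alpha+\lambda k_\alpha),\qquad \|(P_\alpha-P_{\alpha\cap\alpha_0})e\|^2+\xi_\alpha\le\phi\lambda r_\alpha+\varepsilon\lambda k_\alpha.$$
The right side of (3.5) is then at least
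$$(1-2\varepsilon)\Delta_\alpha+(1-\phi-\varepsilon)\lambda r_\alpha-(1+3\varepsilon)\lambda k_\alpha>0 .$$
Thus a separation slightly above $2\log p$ per omitted predictor is enough when $\lambda$ is slightly above $2\log p$. Below this level, no procedure can locate even one nonzero coefficient in an orthonormal design.

### 4.5 Computation and Scope

The bounds hold simultaneously for all candidates. Theorem 2 therefore remains true if (2.2) is minimized over a shorter list computed from the same data, such as a Lasso path, provided that the list contains the reference model with probability tending to 1. No efficient algorithm for the full search is claimed.

The results are asymptotic, and no simulation study is reported. Normality is used to obtain the constant 2; other error distributions are not treated. We do not claim that the number of splits in (3.2) is the smallest possible.

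## APPENDIX: PROOFS

Take $\sigma=1$ and $n_c\le n/2$. The operator, Frobenius, and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Inequalities between symmetric matrices are in the semidefinite order.

### A.1 Preliminaries

We use two published inequalities.

*Hanson–Wright inequality* (Rudelson and Vershynin 2013). For symmetric $K$, $x>0$, and an absolute constant $C$,
$$P\{|e'Ke-\operatorname{tr}K|>C(\|K\|_F\sqrt x+\|K\|x)\}\le2e^{-x}.\tag{A.1}$$

*Matrix Chernoff inequality* (Tropp 2015, thm. 5.1.1). For iid $n\times n$ matrices with $0\le S_t\le BI$,
$$E\|\operatorname{Ave}S_t\|\le2\|ES_1\|+B(\log n)/b.\tag{A.2}$$

For a matrix $Z$ with singular values $s_l$, put $\langle Z\rangle=\sum_l\min(1,s_l)$. This equals the minimum of $\operatorname{rank}Z_1+\|Z_2\|_*$ over decompositions $Z=Z_1+Z_2$, so it is subadditive. For $\rho>0$ and an $n\times r$ matrix $Z$, define
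$$\Psi(Z)=Z(Z'Z+\rho I)^{-2}Z',\qquad \nu(Z)=\rho\operatorname{tr}(Z'Z+\rho I)^{-1}.$$
Then
$$\|\Psi(Z+V)-\Psi(Z)\|_*\le\frac6\rho\Big\langle\frac V{\sqrt\rho}\Big\rangle,\qquad|\nu(Z+V)-\nu(Z)|\le2\Big\langle\frac V{\sqrt\rho}\Big\rangle.\tag{A.3}$$

By the singular value decomposition, it suffices to verify (A.3) when $V$ has rank one. Let $\Phi(Z)=\rho(ZZ'+\rho I)^{-1}$. Then $0\le\Phi\le I$, $\|\Phi(Z)Z\|\le\sqrt\rho/2$, and
$$\Phi(Z+V)-\Phi(Z)=-\rho^{-1}\Phi(Z+V)\{(Z+V)V'+VZ'\}\Phi(Z).$$
This difference has rank at most 2, and its nuclear norm is at most $\min(2,\|V\|/\sqrt\rho)$. Now use $\Psi=(\Phi-\Phi^2)/\rho$ and $\nu=\operatorname{tr}\Phi-(n-r)$.

### A.2 Two Lemmas for an Arbitrary Subspace

Let $W$ be a nonrandom $n\times r$ matrix with $W'W=I$ and rows $w_i'$. Put $a_i=\min(1,\sqrt\lambda\|w_i\|)$, so that $\sum_ia_i^2\le\lambda r$.

**Lemma A.1.** Suppose that $f(T_1,\dots,T_b)$ changes by at most $B(a_i+a_l)/b$ when an element $i$ of one set is replaced by an element $l$ outside that set. Then
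$$P(|f-Ef|>\varepsilon r)\le2e^{-cbr},$$
where $c>0$ depends only on $B$ and $\varepsilon$.

*Proof.* Reveal the elements of the sets one at a time, in random order. Two values $i,l$ of the next element give conditional means of $f$ that differ by at most $B(a_i+a_l)/b$, as is seen by transposing $i$ and $l$ in that set. The martingale differences are therefore bounded by $2B/b$. At least $n/2$ elements are available at each step, so each conditional variance is at most $4B^2\sum_ia_i^2/(nb^2)$. The $bn_c$ variances sum to at most $4B^2r/b$. Bernstein's inequality for martingales gives the result. ∎

**Lemma A.2.** Let $T$ be a uniform subset of size $n_c$, and let $\psi_i=E\,\Psi(D_TW)_{ii}$. For all $\rho,\varepsilon>0$,
$$(1+\varepsilon)\Big\{\sum_i\log(1+\psi_i)+\frac\lambda\varepsilon E\nu(D_TW)\Big\}\ge\frac{n_v\,r}{n_c+1}.\tag{A.4}$$
Moreover,
$$E\log\det\{I+\operatorname{Ave}\Psi(D_tW)\}\ge\sum_i\log(1+\psi_i)-\frac{(\kappa^2+b^{-1})\,r}{\rho^2}.\tag{A.5}$$

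*Proof.* Put $c_i=1/(1+\psi_i)$, $\tau=\varepsilon\kappa$, and
$$\Omega_T=\tau I+\sum_{i\in T}w_iw_i'/c_i,\qquad h=E\operatorname{tr}\Omega_T^{-1}.$$
Consider an auxiliary regression on the rows $w_i$, $i\in T$, with independent normal errors of variances $c_i$ and the prior $N(0,\tau^{-1}I)$ on the coefficients. Its Bayes risk under squared error is $\operatorname{tr}\Omega_T^{-1}$. The unweighted ridge estimator with parameter $\rho$ has total variance $\sum_ic_i\Psi(D_TW)_{ii}$. Its average squared bias is
$$\tau^{-1}\rho^2\operatorname{tr}(W'D_TW+\rho I)^{-2}\le\nu(D_TW)/\tau.$$
Comparing the two risks and averaging over $T$ gives
$$h\le\sum_ic_i\psi_i+E\nu(D_TW)/\tau.$$

Let $S$ be the expression in braces in (A.4). Because $\log(1+\psi_i)=c_i\psi_i+c_i-1-\log c_i$,
$$S\ge h+\sum_i(c_i-1-\log c_i)\ge h.$$
Put $\ell_i=w_i'\Omega_T^{-1}w_i/c_i$, so that $\sum_{i\le n}c_i\ell_i=\operatorname{tr}\Omega_T^{-1}$. From $x-1\ge\log x$,
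$$S\ge E\sum_i\{c_i(1+\ell_i)-1-\log c_i\}\ge E\sum_i\log(1+\ell_i)\ge E\sum_{i\notin T}\frac{\ell_i}{1+\ell_i}.$$

For $i\notin T$, the Sherman–Morrison formula gives $\ell_i/(1+\ell_i)=w_i'\Omega_{T\cup\{i\}}^{-1}w_i/c_i$. Let $T^+$ be a uniform subset of size $n_c+1$. Counting the pairs $(T,i)$ in two ways,
$$S\ge\frac{n_v}{n_c+1}E\sum_{i\in T^+}\frac{w_i'\Omega_{T^+}^{-1}w_i}{c_i}=\frac{n_v}{n_c+1}\big(r-\tau E\operatorname{tr}\Omega_{T^+}^{-1}\big).$$
Now $E\operatorname{tr}\Omega_{T^+}^{-1}\le h\le S$ and $\tau n_v/(n_c+1)\le\varepsilon$. This proves (A.4).

For (A.5), let $\Lambda=\operatorname{diag}(\psi_i)$ and $V=\operatorname{Ave}\Psi(D_tW)-\Lambda$. On $0\le x\le1$ we have $I+\Lambda+xV\ge I$, so the second derivative of $\log\det(I+\Lambda+xV)$ is at least $-\|V\|_F^2$. The first derivative at 0 has mean zero, because $EV$ has zero diagonal.

For $i\ne l$, the entry $\Psi(D_TW)_{il}$ vanishes unless $i,l\in T$, an event of probability at most $\kappa^2$. Hence $(E\Psi_{il})^2\le\kappa^2E\Psi_{il}^2$. By independence of the splits,
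$$E\|V\|_F^2\le(\kappa^2+b^{-1})E\|\Psi(D_TW)\|_F^2\le(\kappa^2+b^{-1})r/\rho^2 .$$
Taylor's formula completes the proof. ∎

### A.3 Submodels of the Reference Model

The subscript $\gamma$ will refer to a subspace $\mathcal M_\gamma\subset\mathcal M_0$, which need not be a candidate.

**Lemma A.3.** Under (3.2) and (3.3), there is a nonrandom $\eta=\eta_n\to0$ such that the following statements about the splits hold with probability tending to 1. First, $\operatorname{Ave}D_t\le2\kappa I$ and $\max_t\|\lambda U_0'D_tU_0-I\|\le\eta$. Second, for every subspace $\mathcal M_\gamma\subset\mathcal M_0$, with $k=d_0-d_\gamma$,
$$\|J_\gamma\|\le\eta,\quad\|K_\gamma\|\le\eta,\quad\operatorname{tr}(K_0-K_\gamma)\le(1+\eta)\lambda k,\quad\|K_0-K_\gamma\|_F^2\le\eta\lambda k.$$

*Proof.* The bound on $\operatorname{Ave}D_t$ fails with probability at most $ne^{-b\kappa/3}\to0$. The next bound follows from (3.3).

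Let $S_t=\lambda^2(D_t-\kappa I)P_0(D_t-\kappa I)$. The variance formula for simple random sampling gives $ES_t\le\lambda w_0I$. When $U_0'D_tU_0\le2\kappa I$, we have $\|S_t\|\le3\lambda$. Apply (A.2) to $S_t$ times the indicator of this event. By (3.2) and (3.3), $\|\operatorname{Ave}S_t\|=o_p(1)$.

If $U$ is an orthonormal basis of $\mathcal M_\gamma$, then
$$F_{\gamma,t}-P_\gamma=U(U'D_tU)^{-1}U'(D_t-\kappa I)(I-P_\gamma).$$
With probability tending to 1, $\|(U'D_tU)^{-1}\|\le2\lambda$ for all $t$ and $\gamma$. Then $\|J_\gamma\|\le4\|\operatorname{Ave}S_t\|$ and $\|K_\gamma\|\le\|J_\gamma\|+2\kappa$, for all $\gamma$ at once.

Next, $\Pi_t=R_{\gamma,t}-R_{0,t}$ is an orthogonal projection of rank $k$. It satisfies $F_{0,t}-F_{\gamma,t}=F_{0,t}\Pi_t$ and $F_{\gamma,t}\Pi_t=0$. Therefore
$$\|F_{0,t}\|_F^2-\|F_{\gamma,t}\|_F^2=\|F_{0,t}-F_{\gamma,t}\|_F^2\le k\|F_{0,t}\|^2\le\{1+o_p(1)\}\lambda k,$$
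uniformly in $t$ and $\gamma$. The trace bound follows, because $\|F_{\gamma,t}-P_\gamma\|_F^2=\|F_{\gamma,t}\|_F^2-d_\gamma$ and $K_0-K_\gamma=J_0-J_\gamma+\operatorname{Ave}\Pi_t$.

Finally, stack the matrices $b^{-1/2}(F_{\gamma,t}-P_\gamma)$ to form $V_\gamma$. Then
$$J_0-J_\gamma=(V_0-V_\gamma)'V_0+V_\gamma'(V_0-V_\gamma).$$
With probability tending to 1, $\|V_0-V_\gamma\|_F^2\le6\lambda k$ for all $\gamma$. Also $\|V_\gamma\|^2=\|J_\gamma\|$ and $\|\operatorname{Ave}\Pi_t\|_F^2\le2\kappa k$. These give the Frobenius bound. ∎

### A.4 The Penalty for the Added Directions

Fix $\alpha\ne0$, let $\mathcal M_\gamma=\mathcal G_\alpha$, and drop the subscripts from $r_\alpha,k_\alpha,j_\alpha$. Let $U$ and $(U,W)$ be orthonormal bases of $\mathcal M_\gamma$ and $\mathcal M_\alpha$. Let $H$ be the projection onto the orthogonal complement of $\mathcal M_\alpha+\mathcal M_0+\operatorname{span}(\mu)$.

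Fix $\varepsilon\in(0,1/8)$. When $\mathrm{CV}_\alpha<\infty$, a property of the splits only, define
$$B_t=(U'D_tU)^{-1}U'D_tW,\qquad Z_t=R_{\gamma,t}W=D_tW-D_tUB_t,$$
$$A=\operatorname{Ave}Z_t(Z_t'Z_t)^{-2}Z_t',\qquad N_t=B_t(\varepsilon I+B_t'B_t)^{-1}B_t'.$$

**Lemma A.4.** Under (3.2)–(3.4), with probability tending to 1, every $\alpha\neq0$ with $\mathrm{CV}_\alpha<\infty$ satisfies
$$\log\det(I+HAH)\ge\lambda r-6\varepsilon\lambda j,\qquad \operatorname{Ave}\operatorname{tr}N_t\le\varepsilon j.\tag{A.6}$$

*Proof.* Both bounds are trivial if $r\le\varepsilon j$, so assume $r>\varepsilon j$. Choose a constant $M\ge1$ with $\log(1+2M)\ge2/\varepsilon^2$, and put $\rho=\kappa/M$. Let $Y_t=\lambda U'D_tW$, and define, for all possible splits,
$$f_1=\kappa\log\det\{I+\operatorname{Ave}\Psi(D_tW)\},\qquad f_2=\operatorname{Ave}\nu(D_tW),\qquad f_3=\operatorname{Ave}\langle Y_t\rangle.$$

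Each function satisfies the hypothesis of Lemma A.1 with $B=6M^{3/2}$. For $f_1$ and $f_2$ this follows from (A.3), because $\log\det(I+\cdot)$ is 1-Lipschitz in nuclear norm on semidefinite matrices. For $f_3$, observation $i$ contributes to $Y_t$ a matrix of rank at most one and norm at most $\lambda\sqrt{w_0}\|w_i\|$, and eventually $\lambda w_0\le1$.

Let $\varepsilon_1\le\varepsilon^2$ be a sufficiently small positive constant, depending on $\varepsilon$ and $M$. Because $b/\lambda\to\infty$, condition (3.4) implies $\sum_{\alpha\neq0} e^{-c\varepsilon bj_\alpha}\to0$ for each $c>0$. Hence, with probability tending to 1,
$$|f_l-Ef_l|\le\varepsilon_1r,\qquad l=1,2,3,$$
for all the models under consideration. We work on the intersection of this event with that of Lemma A.3.

Because $U'W=0$, the sampling variance formula gives $E\|Y_t\|_F^2\le\lambda w_0r$. Thus $Ef_3\le r(\lambda w_0)^{1/2}$, and $f_3\le2\varepsilon_1r$ for large $n$. The singular values of $B_t$ are at most twice those of $Y_t$, and those of $D_tUB_t/\sqrt\rho$ are at most $\sqrt{2M}$ times those of $Y_t$. Consequently,
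$$\operatorname{tr}N_t\le\varepsilon^{-1/2}\langle Y_t\rangle,\qquad \|\Psi(Z_t)-\Psi(D_tW)\|_*\le6M\sqrt{2M}\,\lambda\langle Y_t\rangle.\tag{A.7}$$
The second part of (A.6) follows when $\varepsilon_1$ is small.

For the first part, we construct a matrix $\tilde A$ that vanishes on $\mathcal M_\gamma$ and satisfies
$$0\le\tilde A\le A,\qquad\|\tilde A\|\le2M,\qquad\log\det(I+\tilde A)\ge(1-5\varepsilon)\lambda r.\tag{A.8}$$

*Case 1: $f_2\ge\varepsilon^2r$.* Take
$$\tilde A=\operatorname{Ave}Z_t(Z_t'Z_t)^{-1}(Z_t'Z_t+\rho I)^{-1}Z_t'.$$
Each summand is at most $D_t/\rho$, so $\|\tilde A\|\le2M$. Because $Z_t'Z_t\le W'D_tW$, we have $\operatorname{tr}\tilde A\ge f_2/\rho$. Concavity of $\log(1+x)$ on $[0,2M]$ gives
$$\log\det(I+\tilde A)\ge\frac{\log(1+2M)}{2M}\,M\lambda\varepsilon^2r\ge\lambda r.$$

*Case 2: $f_2<\varepsilon^2r$.* Take $\tilde A=\operatorname{Ave}\Psi(Z_t)$, whose summands are again at most $D_t/\rho$. Here $Ef_2\le2\varepsilon^2r$, so (A.4) gives
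$$\sum_i\log(1+\psi_i)\ge\{1-3\varepsilon-o(1)\}\lambda r.$$
The remainder in (A.5) equals $M^2(1+\lambda^2/b)r=o(\lambda r)$. Therefore $f_1\ge(1-4\varepsilon)r$ for large $n$. For small $\varepsilon_1$, (A.7) now gives the determinant bound in (A.8).

In both cases $\tilde A\le A$ term by term, and $\tilde AU=0$ because $Z_t'U=0$. The range of $H$ has codimension at most $j+1$ in $\mathcal M_\gamma^\perp$. By interlacing of eigenvalues,
$$\log\det(I+HAH)\ge\log\det(I+\tilde A)-(j+1)\log(1+2M).$$
Because $\lambda\to\infty$, this proves (A.6). ∎

### A.5 Proof of Theorem 1

Condition on splits for which Lemmas A.3 and A.4 hold, and consider a model with $\mathrm{CV}_\alpha<\infty$. In all other cases set $\xi_\alpha=0$.

Put $v=\mu_\alpha+e$. Since $K_\alpha$ vanishes on $\mathcal M_\alpha$, we have $y'K_\alpha y=v'K_\alpha v$. Define
$$z=W'v=W'e,\qquad g_t=(Z_t'Z_t)^{-1}Z_t'v,\qquad u_t=U'(F_{\gamma,t}-P_\gamma)v.$$
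The partitioned regression formula gives
$$v'(J_\alpha-J_\gamma)v=\operatorname{Ave}\{\|g_t-z\|^2+\|B_tg_t\|^2-2u_t'B_tg_t\}.$$
We use the two inequalities
$$\|g_t\|^2\le2\|g_t-z\|^2+2\|z\|^2,\qquad \varepsilon\|g_t\|^2+\|B_tg_t\|^2-2u_t'B_tg_t\ge-u_t'N_tu_t.$$
Let $Q=\operatorname{Ave}\|g_t-z\|^2$, and let $N$ be the matrix of the quadratic form $v\mapsto\operatorname{Ave}u_t'N_tu_t$. Because $R_{\alpha,t}\le R_{\gamma,t}$,
$$y'K_\alpha y\ge v'K_\gamma v+(1-2\varepsilon)Q-2\varepsilon\|z\|^2-v'Nv.\tag{A.9}$$

*The main term.* Since $Z_t'W=Z_t'Z_t$, we have $Q=\|A^{1/2}(I-WW')v\|^2$. Given $(I-H)e$, the vector inside this norm is normal with covariance $A^{1/2}HA^{1/2}$. A nonzero mean can only decrease the Laplace transform of its squared norm. Hence
$$E\{e^{-Q/2}\mid(I-H)e\}\le\det(I+HAH)^{-1/2}.$$
Define $\xi_\alpha=\max(0,\lambda r-6\varepsilon\lambda j-Q)$. Markov's inequality and (A.6) prove (a). Also
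$$(1-2\varepsilon)Q\ge\lambda r-8\varepsilon\lambda j-\xi_\alpha.$$

*The remaining terms.* Because $N_t\le I$, we have $0\le N\le J_\gamma\le\eta I$. When $v$ is replaced by $e$, the covariance of $u_t$ is $(U'D_tU)^{-1}-I\le2\lambda I$. Thus (A.6) gives $\operatorname{tr}N\le2\varepsilon\lambda j$ and $\|N\|_F^2\le2\eta\varepsilon\lambda j$.

Apply (A.1) and the normal tail bound with $x=\theta_0\lambda j/2$. By (3.4), the sum of the failure probabilities over all $\alpha$ tends to 0. Using Lemma A.3, we obtain, simultaneously for all $\alpha$,
$$\begin{gathered}\|z\|^2\le C\lambda j,\qquad v'Nv\le2e'Ne+2\eta\Delta_\alpha\le4\varepsilon\lambda j+o(\Delta_\alpha+\lambda j),\\ v'K_\gamma v\ge e'K_\gamma e-o(\Delta_\alpha+\lambda j),\qquad e'(K_0-K_\gamma)e\le\lambda k+o(\lambda j).\end{gathered}$$
The third bound uses the fact that $\mu_\alpha'K_\gamma e$ is normal with variance at most $\eta^2\Delta_\alpha$. The constant $C$ depends only on $\theta_0$, and the $o$ terms are uniform in $\alpha$. In the same way, $y'K_0y\le e'K_0e+o(\Delta_0+\lambda)$ with probability tending to 1.

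Substitution in (A.9) yields
$$y'(K_\alpha-K_0)y\ge\lambda(r-k)-\xi_\alpha-(12+2C)\varepsilon\lambda j-o(\Delta_\alpha+\Delta_0+\lambda j).$$
Now $r-k=d_\alpha-d_0$, and $\varepsilon$ may be taken arbitrarily small. Together with (3.1), this proves (b). ∎

### A.6 Proof of Theorem 2

Choose $\vartheta\in(\theta_0,\theta)$, $\phi\in(\theta_0/\vartheta,1)$, and $0<\varepsilon<\min(\theta-\vartheta,1-\phi)$. Apply Theorem 1 with this $\varepsilon$. With $z=W'e$ as before,
$$\mathrm{RSS}_\alpha-\mathrm{RSS}_0\ge\Delta_\alpha+2\mu_\alpha'e-\|z\|^2-\Delta_0-2\mu_0'e.$$
The variables $z$ and $\mu_\alpha'e$ are independent, and both are functions of $(I-H)e$. By Theorem 1(a),
$$E\exp\Big\{\frac\vartheta2\big(\|z\|^2+\xi_\alpha-2\mu_\alpha'e\big)\Big\}\le(1-\vartheta)^{-1-r/2}\,e^{\vartheta^2\Delta_\alpha/2}.\tag{A.10}$$
Because $\vartheta\phi>\theta_0$ and $\lambda\to\infty$, it follows for large $n$ that
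$$P\big(\|z\|^2+\xi_\alpha-2\mu_\alpha'e>\vartheta\Delta_\alpha+\phi\lambda j\big)\le e^{-\theta_0\lambda j/2}.$$

Use (3.4), (3.5), and $d_\alpha-d_0=j-2k$. With $c=1-\phi-\varepsilon$, we obtain, with probability tending to 1 and for all $\alpha\ne0$,
$$\mathrm{CV}_\alpha-\mathrm{CV}_0\ge(1-\theta)\Delta_\alpha+\lambda(cj-2k)-(1+\varepsilon)\Delta_0-2\mu_0'e.\tag{A.11}$$
If $\mu\in\mathcal M_0$, then $\mu_0=0$, and (a) follows. Models with $d_\alpha>n_c$ have infinite criterion, so (b) follows too.

For (c), with probability tending to 1 we have $2\mu_0'e\le\Delta_0+\lambda$ and $\|P_0e\|^2\le\lambda(d_0+1)$. This settles the case $\hat\alpha=0$. Otherwise (A.11) and $k_{\hat\alpha}\le d_0$ give
$$\Delta_{\hat\alpha}+\lambda j_{\hat\alpha}\le C\{\Delta_0+\lambda(d_0+1)\}.$$
By the uniform bound on $\|z\|^2$ in Section A.5,
$$\|P_{\hat\alpha}y-\mu\|^2=\Delta_{\hat\alpha}+\|P_{\hat\alpha}e\|^2\le\Delta_{\hat\alpha}+\|P_0e\|^2+C\lambda j_{\hat\alpha}.$$
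This proves (3.8). ∎

### A.7 Proof of Theorem 3

Because $J_\alpha\ge0$ and $R_{\alpha,t}\le D_t$, (3.1) gives $\mathrm{CV}_{\hat\alpha}-\mathrm{CV}_\emptyset\ge-\|P_{\hat\alpha}e\|^2$. The loss is therefore at least $\mathrm{CV}_\emptyset-\mathrm{CV}_\alpha$ for every $\alpha$, and it suffices to exhibit one suitable subset.

Put $u=e/\|e\|$. The entries of $X'u$ are iid $N(0,1)$ and are independent of $e$ and $(I-uu')X$. Let $\alpha$ index the $q$ entries of largest absolute value, and let $\zeta\in\mathbb R^q$ contain them. Normal tail estimates and $q\le p^{\delta/4}$ give
$$\|\zeta\|^2\ge\{2-\delta/2-o_p(1)\}\,q\log p,$$
and every fixed moment of $\|\zeta\|^2/(q\log p)$ is bounded. We may write $X_\alpha=u\zeta'+(I-uu')G$, where $G$ is an $n\times q$ standard normal matrix independent of $(e,\zeta)$.

Fix a construction set $T$, and put $\pi=\|D_Tu\|^2=\kappa\{1+o_p(1)\}$. The assumptions imply $q=o(n_c)$. Also $X_\alpha-G=u(\zeta-G'u)'$, with $\|\zeta-G'u\|^2=o_p(n)$. Hence, in operator norm,
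$$X_\alpha'D_TX_\alpha/n_c=I+o_p(1),\qquad X_\alpha'(I-D_T)X_\alpha/n_v=I+o_p(1).$$
Furthermore,
$$X_\alpha'D_Te=\|e\|(\pi\zeta+g),\qquad X_\alpha'(I-D_T)e=\|e\|\{(1-\pi)\zeta-g\},$$
where $g=G'(I-uu')D_Tu$ is $N\{0,\pi(1-\pi)I_q\}$ given $(e,\zeta)$.

The coefficient vector fitted on $T$ is thus $n^{-1/2}\{\zeta+\lambda g+o_p(\sqrt{q\log p})\}$. We have $\|\lambda g\|^2=\lambda q+o_p(q\log p)$, while $\lambda\zeta'g$ and $\lambda\|g\|^2$ are $o_p(q\log p)$. On this split, the validation error of $\alpha$ minus that of the empty model is therefore
$$(1-\kappa)\|\zeta+\lambda g\|^2-2(\zeta+\lambda g)'\{(1-\kappa)\zeta-g\}+o_p(q\log p),$$
which equals
$$(1-\kappa)(\lambda q-\|\zeta\|^2)+o_p(q\log p).\tag{A.12}$$

It remains to average the remainder over the splits. Projecting out $D_Tu$ shows that $X_\alpha'D_TX_\alpha$ dominates a standard $q\times q$ Wishart matrix with $n_c-1$ degrees of freedom. Since $q=o(n_c)$, every fixed moment of $n_c\|(X_\alpha'D_TX_\alpha)^{-1}\|$ is eventually bounded (Chen and Dongarra 2005). The other normalized factors above have bounded moments by their normal representations.

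The remainder in (A.12), divided by $q\log p$, is thus uniformly integrable and tends to 0 in $L^1$. By exchangeability of the observations, its distribution does not depend on $T$. Its average over any collection of splits independent of the data is therefore $o_p(q\log p)$. Because $\kappa\le1/2$ and $\lambda\le(2-\delta)\log p$,
$$\mathrm{CV}_\emptyset-\mathrm{CV}_\alpha\ge\{\delta/4-o_p(1)\}\,q\log p .$$
This proves the theorem. ∎
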